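\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=2cm,bottom=2cm,left=2.5cm,right=2.5cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\om}{\Omega}
\newcommand{\Cad}{\mathcal{C}_{ad}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ub}{\overline{u}}
\newcommand{\yb}{\overline{y}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title[Localized states as a constraint qualification]{Localized states as a constraint qualification for the optimal control of nonsmooth and learning-informed PDEs}
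\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask when $B$-stationarity and strong stationarity agree in the optimal control of a semilinear elliptic equation in $\R^d$ whose nonlinearity is monotone, locally Lipschitz and directionally differentiable. For desired states in $L^r$, with $r\ge2$ and $r>d/2$, we prove that they agree under a linear constraint qualification: linearized states can be concentrated on small parts of the set where the state sits at a kink. This condition follows from each of the qualifications of Dong, Hinterm\"uller, Papafitsoros and V\"olkner, and it can hold when the kink set has positive measure and lies in the interior of the active set. For box constraints it is also necessary for the two notions to agree for all desired states and desired controls, provided that convex kinks are separated from concave ones and the lower active set from the upper one. For monotone ReLU networks with piecewise analytic bounds and separated active sets, the exact condition is that no ball lies, up to a null set, in both the kink set and the active set.
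\end{abstract}

\maketitle

\section{Introduction}

\subsection{Context and motivation}
Let $\om\subset\R^d$, $d\ge2$, be a bounded Lipschitz domain, and fix $r\in[2,\infty)$ with $r>d/2$. Our subject is the optimal control problem
\begin{equation}\label{P}\tag{$P$}
\begin{aligned}
&\text{minimize}\quad J(y,u):=\frac12\|y-g\|_{L^2(\om)}^2+\frac\alpha2\|u-u_d\|_{L^2(\om)}^2,\\
&\text{subject to}\quad -\Delta y+f(\cdot,y)=u\ \text{ in }\om,\qquad y=0\ \text{ on }\partial\om,\qquad u\in\Cad .
\end{aligned}
\end{equation}
The set $\Cad\subset L^r(\om)$ is nonempty, closed and convex, $\alpha>0$, and $g,u_d\in L^2(\om)$. The function $f$ is monotone in $y$ and may have kinks. This is the situation for a learning-informed PDE, in which an unknown physical law is replaced by a monotone ReLU neural network $\N$.

Dong, Hinterm\"uller, Papafitsoros and V\"olkner \cite{DHPV} developed first-order conditions for \eqref{P} with $u_d=0$. Every local minimizer $\ub$ is $B$-stationary, meaning that there is no feasible direction of first-order descent. Strong stationarity is a multiplier system that implies $B$-stationarity, and the converse needs a constraint qualification. Let $\om_f$ be the set on which the state sits at a kink of $f$, and for box constraints let $A$ be the set on which $\ub$ equals one of the bounds. In \cite[Propositions 5.9 and 5.10]{DHPV} the converse is proved if the tangent cone of $\Cad$ is dense in $L^2(\om)$. For box constraints it is proved if $|\om_f|=0$, or if $\ub$ is also $C$-stationary and
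\begin{equation}\label{oldCQ}
|\om_f\cap\overline A|=0 .
\end{equation}
The concluding section of \cite{DHPV} asks whether milder qualifications suffice.

These results build on work of Christof, Clason, Meyer and Walther \cite{CCMW} without control constraints, and of Betz \cite{Betz} with them. A condition of type \eqref{oldCQ} goes back to \cite{Betz}, and is related to Wachsmuth's work on the obstacle problem \cite{Wachsmuth}. It is also the hypothesis in the later equivalence theorem of Nhu and Son \cite[Theorem 2.6]{NhuSon}. For a different state equation, Betz \cite{Betz24} relaxes it at convex kinks by using the sign of the adjoint state on the active set. We know of no earlier result that identifies the weakest qualification for \eqref{P}.

We introduce a qualification \eqref{CQ} that involves only a linear operator $L=-\Delta+m$, where $m$ is the mean of the one-sided derivatives of $f$ along the state. For box constraints it asks that functions with $Lz=0$ on $A$ can be made large on a prescribed small part of $\om_f$ and small on the rest of $\om_f$. Our results are the following.
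\begin{itemize}
\item For every $\Cad$ and every $g\in L^r(\om)$, \eqref{CQ} makes $B$-stationarity and strong stationarity equivalent (Theorem \ref{thm:suff}). For $d\le3$ one may take $r=2$. Each qualification of \cite{DHPV} implies \eqref{CQ}.
\item For box constraints, \eqref{CQ} is \emph{necessary and sufficient} for the equivalence to hold at $\ub$ for all $g\in L^r(\om)$ and $u_d\in L^2(\om)$ (Theorem \ref{thm:nec}). Here we assume that convex kinks are separated from concave ones, and the lower active set from the upper one. This holds, for example, if $f=f(y)$ has finitely many kinks and the control and the bounds $u_a<u_b$ are continuous.
\item For every monotone ReLU network, piecewise analytic bounds and separated active sets, the equivalence holds for all such $g,u_d$ exactly when $\om_f\cap A$ contains no ball, up to a null set. Otherwise $\ub$ is, for a suitable objective, a global minimizer that is not strongly stationary (Theorem \ref{thm:relu}).
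\end{itemize}
In general the answer depends on the global shape of $\om_f$. In Example \ref{ex} the kink set is a Cantor family of spheres inside the active set, and the equivalence fails. It is restored by drilling an arbitrarily thin channel through the spheres.

Necessity is understood as in Gould and Tolle \cite{GouldTolle}: the feasible point is fixed and the objective varies. The concentration property is modelled on Gebauer's localized potentials \cite{Gebauer}, and resembles the notion of a rich subspace of $L^1$ \cite{PopovRand}. We verify it by the duality between Runge approximation and unique continuation due to Lax \cite{Lax} and Malgrange \cite{Malgrange}. In a related spirit, an observability condition serves as a constraint qualification for a parabolic bilevel problem in \cite{CDJ}.

\subsection{Structure of the paper}
Section \ref{sec:setting} fixes the setting and the stationarity conditions. Section \ref{sec:suff} introduces the qualification and proves its sufficiency, and Section \ref{sec:nec} treats its necessity. Section \ref{sec:geom} contains geometric criteria and the case of ReLU networks. Two estimates for the operator $L$ are proved in the appendix.

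\section{The nonsmooth PDE and stationarity conditions}\label{sec:setting}

\subsection{Definitions and basic properties}
Our standing assumptions on $f:\om\times\R\to\R$ are those of \cite{DHPV}. It is measurable in $x$, with $f(\cdot,0)\in L^\infty(\om)$. In $y$ it is nondecreasing, directionally differentiable, and Lipschitz on bounded intervals uniformly in $x$. Put
\[
Y:=\{y\in H^1_0(\om):\Delta y\in L^2(\om)\}.
\]
For $u\in L^r(\om)$ the state equation has a unique solution $S(u)\in Y\cap C(\overline\om)$, and $S:L^r(\om)\to Y$ is directionally differentiable \cite[Propositions 3.1 and 3.2]{DHPV}.

We write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(\om)$. Relations between measurable functions hold almost everywhere. For measurable $E\subset\om$, we let $\supp E$ be the set of points of $\om$ all of whose neighbourhoods meet $E$ in positive measure. For $0\le\zeta\in L^\infty(\om)$ let $L_\zeta:=-\Delta+\zeta$. This is a symmetric isomorphism from $Y$ onto $L^2(\om)$, and we set $G:=L_0^{-1}$. We use four classical facts.
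\begin{itemize}
\item[(F1)] One has $|L_\zeta^{-1}\phi|\le G|\phi|$. If $\phi\in L^r(\om)$, then $L_\zeta^{-1}\phi$ lies in $W^{2,r}_{loc}(\om)$, vanishes on $\partial\om$, and satisfies $\|L_\zeta^{-1}\phi\|_{C^{0,\beta}(\overline\om)}\le c\|\phi\|_{L^r(\om)}$. The constants $\beta,c>0$ are uniform for bounded $\zeta$; see \cite[Chapters 8 and 9]{GT}.
\item[(F2)] One has $Y\subset H^2_{loc}(\om)$, and $\Delta z=0$ on $\{z=0\}$ for $z\in H^2_{loc}$; apply \cite[Lemma 7.7]{GT} twice.
\item[(F3)] Kato's inequality \cite{Kato}: for $z\in H^2_{loc}$, in the sense of distributions,
\[
L_\zeta|z|\le|L_\zeta z|,\qquad L_\zeta\min(z,0)\ge\one_{\{z<0\}}L_\zeta z .
\]
\item[(F4)] Unique continuation \cite{FG,JK}: let $V$ be open and connected, and let $z\in H^2_{loc}(V)$ satisfy $|\Delta z|\le C|z|$. If $z$ vanishes on a set of positive measure, then $z=0$ in $V$.
\end{itemize}

From now on $\ub\in\Cad$ is fixed and $\yb:=S(\ub)$. Let $f'_+(x)$ and $f'_-(x)$ be the right and left derivatives of $f(x,\cdot)$ at $\yb(x)$. They are nonnegative and bounded, and they are measurable as limits of difference quotients. Set
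\[
m:=\tfrac12(f'_++f'_-),\qquad k:=\tfrac12(f'_+-f'_-),\qquad L:=L_m,\qquad \om_f:=\{k\ne0\}.
\]
For $h\in L^2(\om)$ the monotone equation
\begin{equation}\label{lin}
Lz+k|z|=h
\end{equation}
has a unique solution $z_h\in Y$, which is Lipschitz continuous in $h$. For $h\in L^r(\om)$ it equals $S'(\ub;h)$ \cite[Proposition 3.2]{DHPV}. Let $\T$ be the closure in $L^2(\om)$ of the convex cone $\{t(u-\ub):t\ge0,\ u\in\Cad\}$.

By \emph{box constraints} we mean $\Cad=\{u:u_a\le u\le u_b\}$ with $u_a,u_b\in L^\infty(\om)$ and $u_a<u_b$. In this case we put
\[
\om_a:=\{\ub=u_a\},\quad \om_b:=\{\ub=u_b\},\quad A:=\om_a\cup\om_b,\quad I:=\om\setminus A,\quad \sigma:=\one_{\om_a}-\one_{\om_b},
\]
and $\T=\{h\in L^2(\om):\sigma h\ge0\}$.

\subsection{Stationarity conditions}
The objective enters only through
\[
w:=\yb-g,\qquad v:=\alpha(\ub-u_d),\qquad \ell(z,h):=\langle w,z\rangle+\langle v,h\rangle .
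\]

\textbf{$B$-stationarity}. The control $\ub$ is \emph{$B$-stationary} if $\ell(z_h,h)\ge0$ for all $h\in\T$. By continuity it makes no difference to use instead the tangent cone in $L^r(\om)$, as in \cite{DHPV}. Local minimizers are $B$-stationary, because $\ell(z_h,h)$ is the directional derivative of $u\mapsto J(S(u),u)$.

\textbf{Strong stationarity}. Let $\Sigma:=\{\zeta\in L^\infty(\om):|\zeta-m|\le|k|\}$ be the set of slopes between $f'_-$ and $f'_+$. The control $\ub$ is \emph{strongly stationary} if there are $p\in Y$ and $\zeta\in\Sigma$ with
\begin{equation}\label{strong}
L_\zeta p=w,\qquad kp\le0,\qquad \langle p+v,h\rangle\ge0\quad\text{for all }h\in\T .
\end{equation}
This is the notion of \cite{DHPV}. Indeed, the sign condition $f'_+p\le\zeta p\le f'_-p$ used there says that $kp\le0$ and that $|\zeta-m|\le|k|$ on $\{p\ne0\}$, while the values of $\zeta$ on $\{p=0\}$ play no role. The first two conditions in \eqref{strong} hold for some $\zeta\in\Sigma$ if and only if
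\begin{equation}\label{strong2}
|Lp-w|\le-kp .
\end{equation}
For box constraints the third condition means that $p+v=0$ on $I$ and $\sigma(p+v)\ge0$.

Strong stationarity implies $B$-stationarity \cite[Proposition 5.7]{DHPV}, as one sees from the identity
\[
\ell(z_h,h)=\langle p+v,h\rangle+\int_\om\big((w-Lp)z_h-kp|z_h|\big)\,dx .
\]
The property of $\ub$ that we want to characterize is
\begin{equation}\label{Eq}\tag{$EQ$}
\text{for all $g\in L^r(\om)$, $u_d\in L^2(\om)$:\quad $\ub$ is $B$-stationary $\iff$ $\ub$ is strongly stationary.}
\end{equation}

\section{The constraint qualification (Sufficiency)}\label{sec:suff}

We work with the linear space
\[
Z:=\{z\in Y: Lz\in\T\text{ and }-Lz\in\T\}.
\]
For box constraints, $Z=\{z\in Y:Lz=0\text{ on }A\}$.

\begin{definition}[Localized states]
A \emph{patch} is a set of positive measure of the form $B\cap\{k>0\}$ or $B\cap\{k<0\}$, where $B\Subset\om$ is an open ball. A \emph{weight} is a function $\omega=G\phi$ with $\phi\in L^r(\om)$ and $\phi\ge1$. We say that $\ub$ satisfies \eqref{CQ} if for every patch $D$, every weight $\omega$ and every $\eps>0$ there is $z\in Z$ with
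\begin{equation}\label{CQ}\tag{$CQ_{loc}$}
\int_D|kz|\,dx=1,\qquad\int_{\om\setminus D}\omega|kz|\,dx\le\eps .
\end{equation}
\end{definition}

Weights are continuous on $\overline\om$, vanish on $\partial\om$, and satisfy $\omega\ge G1>0$ in $\om$. They account for the decay of adjoint states at the boundary. If $\om_f\Subset\om$, one may replace $\omega$ by $1$.

We first describe strong stationarity by a convex relaxation of \eqref{lin}, in analogy with the relaxed program of Scheel and Scholtes \cite{SS}. Consider the convex cone
\[
\mathcal K:=\{(z,t,h)\in Y\times L^2(\om)\times\T:\ t\ge|z|\}.
\]
A \emph{relaxed direction} is an element of $\mathcal K$ with $Lz+kt=h$. The last part of the next proof follows \cite{CCMW} and \cite[Proposition 5.10]{DHPV}.

\begin{lemma}\label{lem:relax}
If $\ell(z,h)\ge0$ for every relaxed direction $(z,t,h)$, then $\ub$ is strongly stationary.
\end{lemma}

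\begin{proof}
For $\phi\in L^2(\om)$ let
\[
\Phi(\phi):=\inf\{\ell(z,h):(z,t,h)\in\mathcal K,\ Lz+kt-h=\phi\}.
\]
The triple $(z_\phi,|z_\phi|,0)$ shows that $\Phi(\phi)\le c\|\phi\|_{L^2}$. Adding $(z_{-\phi},|z_{-\phi}|,0)$ to any competitor gives a relaxed direction, so $\Phi(\phi)\ge-c\|\phi\|_{L^2}$. Since $\mathcal K$ is a convex cone, $\Phi$ is sublinear. The Hahn--Banach theorem gives $p\in L^2(\om)$ with $\langle p,\cdot\rangle\le\Phi$, that is,
\[
\langle p,Lz+kt-h\rangle\le\langle w,z\rangle+\langle v,h\rangle\qquad\text{for all }(z,t,h)\in\mathcal K .
\]
Taking $z=t=0$ gives the third condition in \eqref{strong}. Taking $h=0$ and $t=|z|$ gives
\[
\langle p,Lz\rangle-\langle w,z\rangle\le\langle-kp,|z|\rangle\qquad\text{for all }z\in Y.
\]
The left side is therefore bounded in the $L^2$ norm of $z$, and equals $\langle\xi,z\rangle$ for some $\xi\in L^2(\om)$. By density, $\langle\xi,z\rangle\le\langle-kp,|z|\rangle$ for all $z\in L^2(\om)$, so $|\xi|\le-kp$. Finally, $\langle p,Lz\rangle=\langle L^{-1}(w+\xi),Lz\rangle$ for all $z\in Y$. Hence $p=L^{-1}(w+\xi)\in Y$, and \eqref{strong2} holds.
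\end{proof}

Next we write a relaxed direction as the midpoint of two approximate solutions of \eqref{lin}. The error is measured against the set $\mathcal P:=\{L_\zeta^{-1}w:\zeta\in\Sigma\}$ of possible adjoint states.

\begin{lemma}\label{lem:mid}
Let $\ub$ be $B$-stationary, let $(z,t,h)$ be a relaxed direction and let $\tilde z\in Z$. Then
\begin{equation}\label{mid}
2\ell(z,h)\ge-\sum_{\pm}\ \sup_{p\in\mathcal P}\big|\big\langle p,k(|z\pm\tilde z|-t)\big\rangle\big| .
\end{equation}
\end{lemma}

\begin{proof}
Fix a sign and put $y:=z\pm\tilde z$ and $h':=h\pm L\tilde z\in\T$. Then $Ly+k|y|-h'=k(|y|-t)$. Since $\big||y|-|z_{h'}|\big|\le|y-z_{h'}|$, there is $\zeta\in\Sigma$ with $k(|y|-|z_{h'}|)=(\zeta-m)(y-z_{h'})$. Hence $L_\zeta(y-z_{h'})=k(|y|-t)$, and
\[
\ell(y,h')=\ell(z_{h'},h')+\langle L_\zeta^{-1}w,k(|y|-t)\rangle .
\]
The first term on the right is nonnegative. Now sum over both signs and use the linearity of $\ell$.
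\end{proof}

\begin{theorem}[Sufficiency]\label{thm:suff}
Let $u_d\in L^2(\om)$, and assume one of the following.
\begin{itemize}
\item[(i)] $g\in L^r(\om)$, and $\ub$ satisfies \eqref{CQ}.
\item[(ii)] $g\in L^2(\om)$, and the restrictions of the elements of $Z$ are dense in $L^2(\om_f)$.
\end{itemize}
Then $\ub$ is $B$-stationary if and only if it is strongly stationary. In particular, \eqref{CQ} implies \eqref{Eq}.
\end{theorem}

\begin{proof}
Let $\ub$ be $B$-stationary and let $(z,t,h)$ be a relaxed direction. By Lemmas \ref{lem:relax} and \ref{lem:mid}, it suffices to find $\tilde z\in Z$ for which both suprema in \eqref{mid} are arbitrarily small. We may assume $|\om_f|>0$.

(i) Put $s:=t-|z|\ge0$ and $\omega:=G(1+|w|)$, and fix $\eps>0$. By (F1), $\mathcal P$ is equicontinuous on $\overline\om$ and $|p|\le\omega$ for $p\in\mathcal P$. Using a fine grid, divide $\om$, up to a null set, into finitely many disjoint open sets $Q$ on which every $p\in\mathcal P$ oscillates by at most $\eps$. Let $E_1,\dots,E_n$ be those of the sets $Q\cap\{k>0\}$ and $Q\cap\{k<0\}$ that have positive measure.

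Taking small balls about a density point, we see that each $E_i$ contains patches of arbitrarily small measure. Choose patches $D_i\subset E_i$ with $\sum_i\int_{D_i}\omega|kz|\,dx\le\eps$. By \eqref{CQ} there are $z_i\in Z$ with
\[
\int_{D_i}|kz_i|\,dx=\int_{E_i}|k|s\,dx,\qquad\int_{\om\setminus D_i}\omega|kz_i|\,dx\le\frac\eps n .
\]
Set $\tilde z:=\sum_iz_i\in Z$ and $\hat z:=\sum_i\one_{D_i}z_i$. Pointwise,
\[
\big||z\pm\tilde z|-|z|-|\hat z|\big|\le|\tilde z-\hat z|+2|z|\sum_i\one_{D_i},
\]
and the integral of the right side against $\omega|k|$ is at most $3\eps$. Since $k$ has constant sign on $E_i$, the function $k(|\hat z|-s)$ has integral zero over each $E_i$. It vanishes outside $\bigcup_iE_i$, and its $L^1$ norm is at most $2\|ks\|_{L^1}$. Thus, for all $p\in\mathcal P$,
\[
\big|\langle p,k(|z\pm\tilde z|-t)\rangle\big|\le3\eps+\big|\langle p,k(|\hat z|-s)\rangle\big|\le3\eps+2\eps\|ks\|_{L^1}.
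\]

(ii) Choose measurable $\chi_n:\om\to\{-1,1\}$ tending to zero weakly$^*$ in $L^\infty(\om)$. Choose $\tilde z_n\in Z$ with $\tilde z_n-\chi_nt\to0$ in $L^2(\om_f)$. Because $t\ge|z|$, we have $|z\pm\chi_nt|-t=\pm\chi_nz$. Hence $k(|z\pm\tilde z_n|-t)\rightharpoonup0$ in $L^2(\om)$. The set $\mathcal P$ is bounded in $H^1_0(\om)$ and so precompact in $L^2(\om)$. Both suprema therefore tend to zero.
\end{proof}

\begin{remark}
The density in (ii) implies \eqref{CQ}, by approximation of $\one_D$. It follows in turn from each qualification of \cite{DHPV}. This is clear if $\T=L^2(\om)$ or $|\om_f|=0$. Under \eqref{oldCQ}, let $\nu\in L^2(\om)$ vanish outside $\om_f$ and be orthogonal to $Z$. Then $L^{-1}\nu=0$ on $I$, so $\nu=0$ on $I$ by (F2), and hence $\nu=0$. Fact (F2) is used in a similar way in \cite[Theorem 2.5]{NhuSon}. Thus Theorem \ref{thm:suff} contains the equivalence results of \cite{DHPV} in every dimension, without a $C$-stationarity hypothesis.
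\end{remark}

\section{The constraint qualification (Necessity)}\label{sec:nec}

For the rest of the paper, $\Cad$ is given by box constraints.

\begin{assumption}[Separation]\label{ass}\leavevmode
\begin{itemize}
\item[(S1)] There is $\theta\in C^\infty(\om)$ with $|\theta|\le1$ and $\theta k=|k|$, such that $\nabla\theta$ has compact support in $\om$.
\item[(S2)] The sets $\supp\om_a$ and $\supp\om_b$ are disjoint.
\end{itemize}
\end{assumption}

\begin{remark}
Condition (S1) holds with $\theta=\pm1$ if $f$ is convex in $y$ or concave in $y$. It also holds if $f=f(y)$ has finitely many kinks. In that case the corresponding level sets of $\yb$ are disjoint compact subsets of $\overline\om$, and only the level $0$ can meet $\partial\om$.

Condition (S2) holds if only one bound is active, or if $\ub,u_a,u_b$ are continuous and $u_a<u_b$ everywhere. For such bounds, $g\in L^r(\om)$ and $u_d=0$, every local minimizer is continuous: by \cite[Proposition 5.2]{DHPV} and (F1), it is the projection of a continuous function onto $[u_a,u_b]$.
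\end{remark}

Fix a weight $\omega$ and a point $x_0\in\supp\om_f$. We write $B_\rho$ for the open ball of radius $\rho$ about $x_0$, and
\[
\|z\|_E:=\int_E\omega|kz|\,dx .
\]
For $M>0$ we say that \eqref{EM} holds if, for every $\eps>0$ and all sufficiently small $\rho>0$,
\begin{equation}\label{EM}\tag{$E_M$}
\|z\|_{B_\rho}\le M\|z\|_{\om\setminus B_\rho}+\eps\int_A\omega|Lz|\,dx\qquad\text{for all }z\in Y .
\end{equation}
A \emph{barrier} for $\omega$ is a function $q\in Y$ such that, for some constant $C$,
\[
q\ge0,\qquad q=0\ \text{ on }I,\qquad|Lq|\le C\omega|k| .
\]
Barriers are continuous by (F1).

The proof of necessity combines three lemmas. Failure of \eqref{CQ} gives \eqref{EM} with some, possibly large, constant $M$. A barrier improves this to every constant. Finally, if the equivalence holds, then \eqref{EM} yields both a barrier and a positive lower bound for $M$.

\begin{lemma}\label{lem:some}
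Assume \textup{(S1)} and suppose that \eqref{CQ} fails. Then \eqref{EM} holds for some weight $\omega$, some $x_0\in\supp\om_f$ and some $M>0$.
\end{lemma}

\begin{lemma}\label{lem:all}
Let $x_0\in\supp\om_f$, and let $q$ be a barrier for $\omega$ with $q(x_0)>0$. Then \eqref{EM} holds for every $M>0$.
\end{lemma}

These two lemmas are proved in Appendix \ref{app}.

\begin{lemma}\label{lem:barrier}
Let Assumption \ref{ass} hold, and let \eqref{EM} hold for $\omega$, $x_0$ and $M$. Suppose that $B$-stationarity of $\ub$ implies strong stationarity for all $g\in L^r(\om)$ and $u_d\in L^\infty(\om)$. Then there is a barrier $q$ for $\omega$ with
\begin{equation}\label{two}
\omega(x_0)\le q(x_0)\le4M\,G(\omega|k|)(x_0).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: A family of objectives.} Let $0<\eps\le\min(M,\frac12)$, and choose $\rho\le\eps$ such that $B_\rho\Subset\om$ and the inequality \eqref{EM} holds. Take $\chi\in C_c^\infty(B_\rho)$ with $0\le\chi\le1$ and $\chi(x_0)=1$. Define
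\[
p_0:=\theta\omega\big(\chi-4M(1-\chi)\big),\qquad w:=Lp_0,\qquad v:=2\eps\sigma\omega-p_0 .
\]
The function $p_0$ is the product of $\omega$ and a bounded smooth function whose gradient has compact support. Since $\Delta\omega\in L^r(\om)$ and $\omega\in W^{2,r}_{loc}(\om)$, we have $p_0\in Y$ and $w\in L^r(\om)$. The pair $(w,v)$ thus corresponds to $g:=\yb-w\in L^r(\om)$ and $u_d:=\ub-v/\alpha\in L^\infty(\om)$.

\emph{Step 2: $\ub$ is $B$-stationary.} Let $h\in\T$ and $z:=z_h$, and put $H:=\int_A\omega|h|\,dx=\langle\sigma\omega,h\rangle$. Inserting $|Lz|\le|h|+|kz|$ into \eqref{EM} gives
\[
(1-\eps)\|z\|_{B_\rho}\le(M+\eps)\|z\|_{\om\setminus B_\rho}+\eps H,
\]
and hence $\|z\|_{B_\rho}\le4M\|z\|_{\om\setminus B_\rho}+2\eps H$. By (S1), $kp_0\le\omega|k|$ in $B_\rho$, and $kp_0=-4M\omega|k|$ outside $B_\rho$. Therefore
\[
\ell(z,h)=\langle p_0,h-k|z|\rangle+\langle v,h\rangle\ge2\eps H-\|z\|_{B_\rho}+4M\|z\|_{\om\setminus B_\rho}\ge0 .
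\]

\emph{Step 3: The adjoint states.} By hypothesis there are $p$ and $\zeta$ satisfying \eqref{strong}. The difference $q_\eps:=p-p_0$ solves $L_\zeta q_\eps=(m-\zeta)p_0$. By (F1) it is continuous and
\begin{equation}\label{q1}
|q_\eps|\le G|kp_0|\le4M\,G(\omega|k|)+G(\one_{B_\rho}\omega|k|).
\end{equation}
Since $\omega|k|$ is bounded and $G1\le\omega$, it follows that $|p|\le C\omega$ with $C$ independent of $\eps$. From \eqref{strong2} and $p+v=q_\eps+2\eps\sigma\omega$ we obtain
\begin{equation}\label{q2}
|Lq_\eps|=|Lp-w|\le C\omega|k|,\qquad q_\eps=0\ \text{ on }I,\qquad\sigma q_\eps\ge-2\eps\omega .
\end{equation}
On $\om_f$ we have $|\theta|=1$ and $\theta p\le0$. By continuity both relations hold at $x_0$. As $\theta(x_0)p_0(x_0)=\omega(x_0)$, this gives
\begin{equation}\label{q3}
|q_\eps(x_0)|\ge\omega(x_0).
\end{equation}

\emph{Step 4: The limit $\eps\to0$.} By \eqref{q2} and (F1), a subsequence of $(q_\eps)$ converges uniformly, and weakly in $Y$, to some $q_0$. It satisfies $|Lq_0|\le C\omega|k|$, $q_0=0$ on $I$, and $\sigma q_0\ge0$. By (S2), every point of $\om$ has a neighbourhood on which $q_0\ge0$ or on which $q_0\le0$. So $q:=|q_0|\in H^1_0(\om)$ coincides locally with $q_0$ or with $-q_0$, and $|Lq|=|Lq_0|$. Thus $q$ is a barrier. The last term of \eqref{q1} tends to zero uniformly by (F1), so \eqref{q1} and \eqref{q3} give \eqref{two}.
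\end{proof}

\begin{theorem}[Exactness]\label{thm:nec}
Let $\Cad$ be given by box constraints and let Assumption \ref{ass} hold. Then $\ub$ satisfies \eqref{Eq} if and only if it satisfies \eqref{CQ}. More precisely, if \eqref{CQ} fails, there are $g\in L^r(\om)$ and $u_d\in L^\infty(\om)$ for which $\ub$ is $B$-stationary but not strongly stationary.
\end{theorem}

\begin{proof}
In view of Theorem \ref{thm:suff}, only the last assertion needs proof. Suppose that \eqref{CQ} fails and that no such $g,u_d$ exist. Lemma \ref{lem:some} gives $\omega$, $x_0$ and one value of $M$ for which \eqref{EM} holds. Lemma \ref{lem:barrier} gives a barrier that is positive at $x_0$. By Lemma \ref{lem:all}, \eqref{EM} then holds for every $M>0$. Applying Lemma \ref{lem:barrier} again, we get $0<\omega(x_0)\le4M\,G(\omega|k|)(x_0)$ for every $M>0$, which is impossible.
\end{proof}

\begin{remark}
Subtracting a bounded $u_d$ from $u$, $f$, $u_a$ and $u_b$ turns \eqref{P} into a problem with $u_d=0$ that satisfies the standing assumptions. The objects $\yb$, $f'_\pm$, $\om_a$ and $\om_b$ are unchanged. So, under Assumption \ref{ass}, any condition on these objects that guarantees the equivalence throughout the problem class of \cite{DHPV} implies \eqref{CQ}. We do not claim necessity when $f$, the bounds and $u_d$ are all fixed and only $g$ varies.
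\end{remark}

\section{Geometric criteria and ReLU neural networks}\label{sec:geom}

\subsection{Geometric criteria}
Let $A^\circ:=\om\setminus\supp I$. This is the largest open set contained in $A$ up to a null set. Let $O$ be the union of those components of $\om\setminus\supp\om_f$ that meet $I$ in positive measure. Thus $O$ is the region that can be reached from the inactive set without crossing the kink set. The next proposition does not need Assumption \ref{ass}.

\begin{proposition}\label{prop:geom}
Let $\Cad$ be given by box constraints.
\begin{itemize}
\item[(i)] If $|(\om_f\cap A^\circ)\setminus\overline O|=0$, then \eqref{CQ} holds. In particular, it holds if $|\om_f\cap A^\circ|=0$.
\item[(ii)] If some weight admits a nonzero barrier, then \eqref{CQ} fails.
\end{itemize}
\end{proposition}

\begin{proof}
(i) It suffices to show that the restrictions of the elements of $Z$ are dense in $L^1(\om_f)$. Let $\nu\in L^\infty(\om)$ vanish outside $\om_f$ and be orthogonal to $Z$. Then $q:=L^{-1}\nu$ is continuous and satisfies $\langle q,Lz\rangle=0$ for $z\in Z$. Hence $q=0$ on $I$, and by continuity on $\supp I$. Outside $\supp\om_f$ we have $Lq=0$, so (F4) gives $q=0$ on $O$ and hence on $\overline O$. By assumption, $q$ therefore vanishes almost everywhere on $\om_f$. Now (F2) gives $\nu=Lq=0$ on $\om_f$, and density follows from the Hahn--Banach theorem.

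(ii) Let $q\ne0$ be a barrier for $\omega$. Since $\langle Lq,q\rangle>0$ and $Lq=0$ outside $\om_f$, there is $x_0\in\supp\om_f$ with $q(x_0)>0$. By Lemma \ref{lem:all} there is a ball $B_\rho\Subset\om$ such that $\|z\|_{B_\rho}\le\|z\|_{\om\setminus B_\rho}$ for all $z\in Z$. At least one of the sets $B_\rho\cap\{\pm k>0\}$ is a patch $D$. For it, $(\inf_{B_\rho}\omega)\int_D|kz|\,dx\le\|z\|_{\om\setminus D}$ on $Z$, which rules out \eqref{CQ}.
\end{proof}

\begin{example}\label{ex}
Let $\om=\{|x|<4\}$ and $f(y)=\max(y,0)$. Let $F\subset[1,2]$ be compact and nowhere dense, with positive measure in both $[1,\frac32]$ and $[\frac32,2]$. For $0<\delta<1$ let $V$ be the open $\delta$-neighbourhood of a ray from the origin, and put
\[
K_1:=\{x:|x|\in F\},\qquad K_2:=K_1\setminus V .
\]
For $K\in\{K_1,K_2\}$ choose a nonpositive $\yb\in C^\infty(\overline\om)$ whose zero set is $K\cup\partial\om$. Define
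\[
\ub:=-\Delta\yb,\qquad u_a:=\ub-\max(|x|-3,0),\qquad u_b:=\ub+1 .
\]
Then $\yb=S(\ub)$, $m=k=\frac12\one_K$ and $A=\om_a=\{|x|\le3\}$. In both cases Assumption \ref{ass} holds, and $\om_f=K$ has positive measure and lies in the interior of $A$. None of the qualifications of \cite{DHPV} is satisfied.

Let $K=K_1$, and let $K'$ and $K''$ be its parts in $\{|x|<\frac32\}$ and $\{|x|>\frac32\}$. Put $\nu:=\one_{K'}/|K'|-\one_{K''}/|K''|$. The integral of $\nu$ over $\{|x|<t\}$ is nonnegative, and it is zero for $t\ge2$. So the radial function $q:=G\nu$ is nonincreasing in $|x|$ and vanishes for $|x|\ge2$. It is a nonzero barrier. By Proposition \ref{prop:geom}(ii) and Theorem \ref{thm:nec}, \eqref{Eq} fails.

Let $K=K_2$. Every point of $\om\setminus K$ lies in $V\cap\om$, or on a sphere about the origin that misses $K$ and meets $V$. Hence $\om\setminus K$ is connected. It is also dense and contains $I$, so $\overline O=\overline\om$. By Proposition \ref{prop:geom}(i) and Theorem \ref{thm:suff}, \eqref{Eq} holds, however small $\delta$ is.
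\end{example}

\subsection{ReLU neural networks}
A ReLU network $\N:\R^d\times\R\to\R$ is a continuous selection of finitely many affine functions \cite[Section 2.1]{DHPV}. It is globally Lipschitz, and it is affine on each component of the complement of finitely many hyperplanes. Let $\Xi\subset\R^d$ be the projection of all pairwise intersections of these hyperplanes and of all those parallel to the $y$-axis. Then $|\Xi|=0$.

If $x_0\in\om_f\setminus\Xi$, the point $(x_0,\yb(x_0))$ lies on exactly one of the hyperplanes, which is the graph of an affine function $\lambda$. Hence there are a ball $B\Subset\om$ about $x_0$, an affine function $b$, and constants $t_0>0$, $m_0$ and $k_0\ne0$ with
\begin{equation}\label{local}
\N(x,\lambda(x)+t)=b(x)+m_0t+k_0|t|,\qquad|\yb(x)-\lambda(x)|<t_0\qquad(x\in B,\ |t|\le t_0).
\end{equation}
In particular, $\om_f\cap B=\{x\in B:\yb(x)=\lambda(x)\}$.

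We call a function on $\om$ \emph{piecewise analytic} if it is real analytic on an open subset of full measure. Constants and ReLU networks are examples. In the next theorem convex and concave kinks are allowed to touch.

\begin{theorem}[ReLU networks]\label{thm:relu}
Let $f=\N$ be a ReLU network that is nondecreasing in $y$. Let $\Cad$ be given by box constraints with piecewise analytic bounds, and let $\ub$ satisfy \textup{(S2)}. The following are equivalent.
\begin{itemize}
\item[(i)] No ball is contained in $\om_f\cap A$ up to a null set.
\item[(ii)] $\ub$ satisfies \eqref{CQ}.
\item[(iii)] $\ub$ satisfies \eqref{Eq}.
\item[(iv)] $\ub$ is strongly stationary for all $g\in L^r(\om)$ and $u_d\in L^2(\om)$ for which it is a global minimizer of \eqref{P}.
\end{itemize}
\end{theorem}

\begin{proof}
Theorem \ref{thm:suff} gives (ii)$\Rightarrow$(iii). Since minimizers are $B$-stationary, (iii)$\Rightarrow$(iv).

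(i)$\Rightarrow$(ii). By Proposition \ref{prop:geom}(i) it suffices to show that $|\om_f\cap A^\circ|=0$. Otherwise there is a density point $x_0\in(\om_f\cap A^\circ)\setminus\Xi$ of $\om_f$ near which both bounds are analytic. By (S2) we can take $B\subset A^\circ$ in \eqref{local} so small that $\ub$ agrees in $B$ with one bound and is analytic there. The function $e:=\yb-\lambda$ satisfies
\[
-\Delta e+m_0e+k_0|e|=\ub-b\quad\text{in }B,
\]
and it vanishes on the set $\om_f\cap B$ of positive measure. By (F2) the analytic function $\ub-b$ vanishes on a set of positive measure, and hence throughout $B$. Then (F4) gives $e=0$ in $B$. So $B\subset\om_f\cap A^\circ$, contrary to (i).

(iv)$\Rightarrow$(i). Suppose that (i) fails. Then there is a ball $B$ as in \eqref{local} that lies in $\om_f\cap A$ up to a null set. In $B$ we have $\yb=\lambda$, $m=m_0$ and $k=k_0$. Fix a smooth function $\psi_1\ge0$, $\psi_1\ne0$, with compact support in the open unit ball. For $\rho$ smaller than the radius of $B$, and for $\tau>0$, put
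\[
\psi(x):=\psi_1\Big(\frac{x-x_0}\rho\Big),\qquad p_0:=-\frac{\Delta\psi}{k_0},\qquad w:=\tau Lp_0,\qquad v:=\tau(\sigma\psi-p_0).
\]
The corresponding $g$ and $u_d$ are bounded.

Let $u\in\Cad$, $h:=u-\ub$ and $e:=S(u)-\yb$. Since $\N$ is monotone and Lipschitz, $L_\zeta e=h$ for some bounded $\zeta\ge0$. So $-\Delta|e|\le|h|$ by (F3). In $B$ we have $Le=h-k_0|e|-R$, where $|R|\le c|e|$ and, by \eqref{local}, $R=0$ on $\{|e|\le t_0\}$. Thus $|R|\le ce^2/t_0$, with $c$ independent of $u$. As $\sigma h=|h|$ in $B$,
\[
\tau^{-1}\ell(e,h)=\langle\Delta\psi,|e|\rangle+\langle\psi,|h|\rangle-\langle p_0,R\rangle\ge-C_\rho\|e\|_{L^2}^2
\]
with a constant $C_\rho>0$ independent of $u$ and $\tau$. Choosing $\tau:=1/(2C_\rho)$, we obtain
\[
J(S(u),u)-J(\yb,\ub)=\ell(e,h)+\frac12\|e\|_{L^2}^2+\frac\alpha2\|h\|_{L^2}^2\ge\frac\alpha2\|h\|_{L^2}^2 .
\]
So $\ub$ is the unique global minimizer.

By (iv) there are $p$ and $\zeta$ satisfying \eqref{strong}. Write $p=\tau(p_0+q)$. Then $L_\zeta q=(m-\zeta)p_0$, and (F1) gives $\|q\|_{L^\infty}\le C\rho^{d/r-2}$ with $C$ independent of $\rho$. Since $k_0p\le0$ in $B$,
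\[
\rho^{-2}\max(-\Delta\psi_1)=\max(k_0p_0)\le|k_0|\,\|q\|_{L^\infty}\le C|k_0|\rho^{d/r-2}.
\]
As $\max(-\Delta\psi_1)>0$, this is false for small $\rho$.
\end{proof}

\section{Conclusion}

The equivalence of $B$-stationarity and strong stationarity does persist under milder qualifications than those of \cite{DHPV}. For desired states in $L^r(\om)$ the existence of localized states is enough, and the kink set may then lie inside the active set. For box constraints this condition cannot be weakened under Assumption \ref{ass}, nor for monotone ReLU networks with piecewise analytic bounds under (S2). We have not determined the weakest qualification outside these two settings. In particular, we do not prove necessity for general convex sets $\Cad$, or for general $f$ when convex and concave kinks are interlaced.

\appendix

\section{Estimates for the linearized operator}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:some}]
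Since \eqref{CQ} fails and weights are bounded, there are a patch $D$, a weight $\omega$ and $C>0$ with
\begin{equation}\label{dom}
\|z\|_D\le C\|z\|_{\om\setminus D}\qquad\text{for all }z\in Z .
\end{equation}
Let $x_0\in D$ be a density point of $D$. By (S1), $\theta(x_0)$ is the sign of $k$ on $D$, and $k$ does not take the opposite sign near $x_0$. So, for small $\rho$, $\om_f\cap B_\rho\subset D$ up to a null set.

We claim that \eqref{EM} holds with $M:=4C$. If not, there are $\eps>0$, radii $\rho_n\to0$ and $z_n\in Y$ with
\[
\|z_n\|_{B_{\rho_n}}=1,\qquad\|z_n\|_{\om\setminus B_{\rho_n}}\le\frac1{4C},\qquad\int_A\omega|Lz_n|\,dx\le\frac1\eps .
\]
Put $y_n:=L^{-1}(\one_ALz_n)$, so that $z_n-y_n\in Z$. By (F1) and the symmetry of $G$,
\[
\|y_n\|_{L^1(\om)}\le\int_A|Lz_n|\,G1\,dx\le\frac1\eps .
\]
Moreover, $\Delta y_n=my_n-\one_ALz_n$ is bounded in $L^1_{loc}(\om)$. Locally, $y_n$ is therefore the sum of the Newtonian potential of a function bounded in $L^1$ and a harmonic function bounded in $L^1$. So $(y_n)$ is bounded in $W^{1,1}_{loc}(\om)$, and a subsequence converges in $L^1_{loc}(\om)$. Since $(y_n)$ is bounded in $L^1(\om)$ and $\omega$ tends to zero at $\partial\om$, we get $\|y_n-y_j\|_\om\to0$ as $n,j\to\infty$ along this subsequence.

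Now apply \eqref{dom} to $(z_n-y_n)-(z_j-y_j)$. This gives
\[
\limsup_{n,j\to\infty}\|z_n-z_j\|_D\le C\Big(\frac1{4C}+\frac1{4C}\Big)=\frac12 .
\]
On the other hand, for each fixed $n$ we have $\|z_n-z_j\|_D\ge1-\|z_n\|_{B_{\rho_j}}\to1$ as $j\to\infty$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:all}]
We lower a small multiple of $q$ near $x_0$ to obtain a test function for Kato's inequality. By (F1), $q\le\|Lq\|_{L^\infty}G1$, so $q\le C\omega\one_A$.

Choose a ball $U\Subset\om$ about $x_0$ with $\min_{\overline U}q>0$. For $B_\rho\subset U$ let $\Gamma,\Gamma_\rho\in H^1_0(U)$ solve
\[
L\Gamma=\omega|k|,\qquad L\Gamma_\rho=\one_{B_\rho}\omega|k|\qquad\text{in }U .
\]
Both functions are nonnegative and continuous on $\overline U$, and $\Gamma_\rho\to0$ uniformly as $\rho\to0$. Since $x_0\in\supp\om_f$, the strong maximum principle \cite[Theorem 8.19]{GT} gives $\gamma:=\Gamma(x_0)/2>0$.

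Fix $\delta>0$ and set $\phi:=\delta(\gamma-\Gamma)+\Gamma_\rho$ on $\overline U$. Then $\phi>0$ near $\partial U$ and $\phi\ge-\delta\max\Gamma$. For all sufficiently small $\rho$ we also have $\phi<0$ in $B_\rho$. Because $m\ge0$,
\[
L\phi\ge(\one_{B_\rho}-\delta)\omega|k|\quad\text{in }U.
\]
The function $\min(\phi,0)$ has compact support in $U$, and we extend it by zero. By (F3) and $B_\rho\subset\{\phi<0\}$,
\[
L\min(\phi,0)\ge(\one_{B_\rho}-\delta)\omega|k|\quad\text{in }\om .
\]
Let $\Lambda:=\max\Gamma/\min_{\overline U}q$ and $\psi:=\delta\Lambda q+\min(\phi,0)\in H^1_0(\om)$. Then
\[
0\le\psi\le C_1\delta\,\omega\one_A,\qquad L\psi\ge(\one_{B_\rho}-C_1\delta)\omega|k|,
\]
where $C_1$ is independent of $\delta$ and $\rho$.

Let $z\in Y$. The last inequality and the inequality $L|z|\le|Lz|$ both hold in $H^{-1}(\om)$. Testing them with $|z|$ and $\psi$, respectively, gives
\[
\|z\|_{B_\rho}-C_1\delta\|z\|_\om\le\int_\om\big(\nabla\psi\cdot\nabla|z|+m\psi|z|\big)\,dx\le\int_\om\psi|Lz|\,dx\le C_1\delta\int_A\omega|Lz|\,dx .
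\]
Given $M,\eps>0$, choose $\delta$ with $C_1\delta<1$ and $C_1\delta/(1-C_1\delta)\le\min(M,\eps)$. Then \eqref{EM} follows.
\end{proof}

\end{document}
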